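# Calibrated Credal Classifiers From Small or Incomplete Data Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The naive credal classifier 2 (NCC2) learns from a set of priors and from all the completions of the missing values. We prove that, under the naive hypothesis, its lower posterior probabilities are frequentist confidence levels: a false claim about the odds between two classes receives lower probability at least $1-\alpha$ with probability at most $\alpha$. This holds for every sample size, number of features and missingness process if and only if the prior strength satisfies $s\ge1$. With $s\ge2$, the guarantee extends to every decomposable structure, including tree-augmented ones. We then show that much of the caution of NCC2's model is unnecessary when features are many. A rule that gives up a single count is still calibrated, and is asymptotically as determinate as any calibrated rule, even with $e^{o(n)}$ features and $n$ units per class.

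**Keywords:** naive credal classifier, imprecise Dirichlet model, missing values, conservative inference rule, frequentist calibration

## 1. Introduction

When a classifier that has seen only a small and incomplete sample is 95% sure that one class is more probable than another, how often is it wrong?

Corani and Zaffalon (2008) designed NCC2 for such samples. It represents prior ignorance by a version of the *imprecise Dirichlet model* (IDM) of Walley (1996). It represents ignorance about the *missingness process* (MP) by the *conservative inference rule* (see Zaffalon and Miranda, 2009). Their evidence for its reliability is empirical, and their Section 4.6 shows why one would want a theorem as well: cross-validation can mislead when the MP changes between learning and testing.

That paper also leaves two related matters unsettled. The prior strength $s$ is taken from the interval $[1,2]$ suggested by Walley, with no link to error rates. And the authors conjecture that the factors that make naive Bayes overfit, such as a large number of features, make NCC2 too cautious.

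Links between the IDM and error rates are known in simpler problems. For one proportion, the IDM with $s=1$ gives the limits of Clopper and Pearson (1934). Altham (1969) showed that Fisher's exact $p$-value is a posterior probability under an extreme prior. The closest general result is the proof by Vlassis and Thomas (2026) of a conjecture of Gaffke (2005). It implies that the IDM with $s=1$ gives confidence limits for any *linear* function of the chances; Ming et al. (2026) prove that these limits are efficient.

Confidence limits for products of chances have been studied since Buehler (1957). For functions of two independently sampled parameters, Fay et al. (2015) conjectured that one may combine the one-sample exact limits. Fay et al. (2026) note that this fails in general, and report numerical support in the binomial case.

These results do not cover classification. The odds are a ratio of two long products. Their factors are estimated from overlapping samples of random sizes, and the same $s$ hypothetical units must protect all of them.

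In Section 3 we show that this protection suffices. For every decomposable structure, the IDM with $s\ge2$ is at least as cautious as an exact conditional test (Theorem 4). For the naive structure we find the exact threshold, $s=1$, which is the value used in the experiments on NCC2 (Theorem 5).

In Section 4 we turn to caution. With $k$ features and $n$ units per class, the IDM gives up a margin of order $k/n$ in the log-odds, while the sampling error is of order $\sqrt{k/n}$. We prove that a margin of order $1/n$ is enough for exact calibration (Theorem 6), and that the resulting rule is asymptotically optimal (Theorem 7).

Two ingredients have precedents. Conditioning to isolate a product of parameters is classical; see Hwang (1971) for inverse sampling. Appendix A borrows from Vlassis and Thomas (2026) the idea of propagating calibration through two-point steps, using an identity for exponential variables and likelihood-ratio monotonicity. We do not use their theorem itself.

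## 2. Setup

A unit consists of a class in a finite set $\mathcal C$ and $k$ categorical features, each with at least two values. Feature $j$ depends on the class and on a set of features $\mathrm{pa}(j)\subseteq\{1,\dots,j-1\}$, fixed in advance. Put $\mathrm{fa}(j):=\mathrm{pa}(j)\cup\{j\}$ and $\mathrm{fa}(0):=\emptyset$.

The structure is *decomposable* if each $j\ge1$ has an index $\omega(j)<j$ with $\mathrm{pa}(j)\subseteq\mathrm{fa}(\omega(j))$. It is *naive* if all the sets $\mathrm{pa}(j)$ are empty. Tree-augmented structures, where $|\mathrm{pa}(j)|\le1$, are decomposable.

For an instance $x=(a_1,\dots,a_k)$, the true chances are
$$\vartheta(c,x)=\vartheta_c\prod_{j=1}^k\vartheta_{a_j\mid x_{\mathrm{pa}(j)},c},$$
and we assume they are all positive. The *latent* learning set consists of $N$ independent units with this law. The instance to classify is fixed, or independent of the learning set.

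Classes in the learning set are observed. The MP may hide any feature values, in the learning set and in the instance. It may depend on all the latent data and change from unit to unit. We treat every feature as subject to this unknown MP.

### 2.1 Lower Probabilities and Calibration

Fix $s>0$. Each positive mass function $t$ on complete units defines a prior for the chances $\theta$. It is a product of Dirichlet densities, with hyperparameters $s\,t(c)$ and $s\,t(c,x_{\mathrm{fa}(j)})$ given by the margins of $t$. In the naive case these priors form the credal set of NCC2. For trees they form the global IDM (see Corani and de Campos, 2010).

Fix two classes and let $R(\theta):=\theta(c',x)/\theta(c'',x)$. For $r>0$, let $\underline P(R>r)$ be the infimum of the posterior probability of $R(\theta)>r$ given the learning set. The infimum is over the priors, the completions of the learning set, and the completions of the instance.

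We write $\Pr$ for sampling probability and $P$ for probability with the data held fixed. The model is *calibrated* if, for all $N$, $\vartheta$, $x$, $c'$, $c''$, every MP and every $\alpha\in(0,1)$,
$$R(\vartheta)\le r\quad\Longrightarrow\quad\Pr\{\underline P(R>r)\ge1-\alpha\}\le\alpha. \tag{1}$$

The original dominance test of NCC2 compares posterior means, and so carries no confidence level. Using the same posteriors, we say that $c'$ *dominates $c''$ at level $\alpha$* if $\underline P(R>1)\ge1-\alpha$. Under (1), a class that is optimal for the complete instance is discarded with probability at most $(|\mathcal C|-1)\alpha$. This holds for each instance, however rare.

### 2.2 Counts and Auxiliary Variables

Within a class, let $K_j$ count the latent units that agree with $x$ on $\mathrm{fa}(j)$, and let $n_j$ count those that agree on $\mathrm{pa}(j)$. Thus $K_0$ is the size of the class. Primes and double primes refer to $c'$ and $c''$.

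The symbols $E$, $\Gamma_a$ and $B(a,f)$ denote unit exponential, gamma and beta variables. Distinct terms in a formula are independent. We set $\Gamma_0=B(0,f)=0$, and $B(a,0)=1$ for $a>0$. For $a>0$ and integer $f\ge0$, comparison of moments gives
$$-\log B(a,f)\overset d=\sum_{i=0}^{f-1}\frac{E_i}{a+i},\qquad \log\Gamma_a\overset d=\log\Gamma_{a+1}-\frac Ea. \tag{2}$$

## 3. Calibrating Credal Classifiers

We first reduce the problem to one prior and complete data. We then treat decomposable structures, and finally the naive one. All proofs are in Appendix B.

### 3.1 An Extreme Prior

Placing all the hypothetical units at $(c'',x)$ gives the posterior odds
$$R_s:=\frac{\Gamma_{K_0'}\prod_{j=1}^kB(K_j',\,n_j'-K_j')}{\Gamma_{K_0''+s}\prod_{j=1}^kB(K_j''+s,\,n_j''-K_j'')}.$$
Let $\pi_s:=P(R_s\le R(\vartheta))$, a function of the latent data.

**Lemma 1** *For a decomposable structure, $R(\vartheta)\le r$ implies $\underline P(R>r)\le1-\pi_s$. Moreover, $\pi_s$ is non-decreasing in $s$.*

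It is therefore enough to prove $\Pr(\pi_s\le\alpha)\le\alpha$. In particular, a user may work with $R_s$ directly and skip the optimization over priors.

### 3.2 Decomposable Structures

Consider the contingency tables of $\mathrm{fa}(1),\dots,\mathrm{fa}(k)$ within $c'$ and within $c''$. Let $\xi$ record $K_0'+K_0''$ and all the cells of these tables except those that agree with $x$. Given $\xi$, one degree of freedom remains.

**Lemma 2** *Let the structure be decomposable, and put $u:=\min_{0\le j\le k}K_j''$ and $M:=u+\min_{0\le j\le k}K_j'$. Then $\xi$ determines $M$ and two finite multisets $\mathcal B',\mathcal B''$ of positive integers with the following properties.*

*(a) Given $\xi$, the law of $u$ on $\{0,\dots,M\}$ is proportional to*
$$e^{-yu}\binom Mu\prod_{b\in\mathcal B''}(u+b)\prod_{b\in\mathcal B'}(M-u+b), \tag{3}$$
*with $y=\log R(\vartheta)$.*

*(b) If $u=M$, then $R_s=0$. Otherwise*
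$$-\log R_s\overset d=\log\frac{\Gamma_{u+s}}{\Gamma_{M-u}}-\sum_{b\in\mathcal B''}\frac{E_b}{u+b+s-1}+\sum_{b\in\mathcal B'}\frac{E_b'}{M-u+b-1}.$$

Part (a) provides an exact test about the odds. The next inequality compares that test with a posterior probability.

**Lemma 3** *Let $q_u(y)$ be the probability of $\{0,\dots,u\}$ under a law of the form (3). For $0\le u<M$ and every real $y$,*
$$q_u(y)\le P\Big(y+\log\frac{\Gamma_{u+1}}{\Gamma_{M-u}}-\sum_{b\in\mathcal B''}\frac{E_b}{u+b+1}+\sum_{b\in\mathcal B'}\frac{E'_b}{M-u+b-1}\ge0\Big).$$

**Theorem 4** *For every decomposable structure and every $s\ge2$, the model is calibrated. Inequality (1) holds even conditionally on $\xi$.*

### 3.3 The Naive Structure

Lemma 3 uses a second hypothetical unit to protect the factors of $c''$. In the naive case that unit can be saved, by the procedure of Appendix A.

**Theorem 5** *The model of NCC2 is calibrated for every number of features if and only if $s\ge1$.*

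## 4. Caution With Many Features

We now keep the naive structure and condition on the class sizes $n'$ and $n''$. The quantity of interest is the log-likelihood ratio
$$\psi:=\sum_{j=1}^k\log\frac{\vartheta_{a_j\mid c'}}{\vartheta_{a_j\mid c''}}.$$
Class $c'$ is more probable than $c''$ when $\psi$ exceeds $\psi_0=\log(\vartheta_{c''}/\vartheta_{c'})$. If this threshold is unknown, it can be replaced by an upper Clopper–Pearson limit of level $1-\alpha_0$, which adds $\alpha_0$ to the error probability.

### 4.1 A Single Count Is Enough

The extreme prior gives a hypothetical success to each factor of $c''$ and denies it to each factor of $c'$. This asymmetry accumulates over the features. The following rule treats all factors alike and makes one correction.

**Theorem 6** *Let $K_1,\dots,K_J$ be independent, with $K_j\sim\mathrm{Bin}(n_j,\rho_j)$ and $0<\rho_j<1$. Let $w_j\in\{-1,1\}$ and $\psi=\sum_jw_j\log\rho_j$. Define*
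$$\Psi:=\sum_{j=1}^Jw_j\log B(K_j+1,\,n_j-K_j)-\frac E\kappa,\qquad\kappa:=\min\{K_j:w_j=1\},$$
*with $E/0=\infty$ and $\min\emptyset=\infty$. Then $\Pr\{P(\Psi\le\psi)\le\alpha\}\le\alpha$ for all $\alpha\in(0,1)$.*

By (2), subtracting $E/\kappa$ amounts to turning one success into a failure in one factor. Combining one-sample limits in the manner of Fay et al. (2015) would do so in every factor with $w_j=1$.

The *single-count rule* applies the theorem with $J=2k$, signs $+1$ for $c'$ and signs $-1$ for $c''$. It asserts $\psi>\psi_0$ when $P(\Psi\le\psi_0)\le\alpha$.

As in NCC2, missing entries are counted as different from $a_j$ in class $c'$ and as equal to $a_j$ in class $c''$. This makes $\Psi$ stochastically smaller than with the latent counts, so the guarantee holds under every MP. If the instance is incomplete, the assertion is required for all its completions.

### 4.2 Optimal Determinacy

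Let $n'=n''=n\to\infty$ and $\log k=o(n)$, with a complete instance. Suppose that the actual MP, which the rule does not know, hides entries independently. The hiding probabilities are below one, and may depend on the feature, its value and the class.

Let $\rho_j'$ be the probability that a unit of $c'$ shows $a_j$. Let $\rho_j''$ be the probability that a unit of $c''$ shows $a_j$ or has feature $j$ missing. Assume these numbers lie in $[\delta,1-\delta]$ for a fixed $\delta>0$, and put
$$\underline\psi:=\sum_j\log\frac{\rho_j'}{\rho_j''},\qquad\sigma^2:=\frac1n\sum_j\Big(\frac{1-\rho_j'}{\rho_j'}+\frac{1-\rho_j''}{\rho_j''}\Big)\asymp\frac kn.$$
With complete data, $\underline\psi=\psi$. Let $\Phi$ be the standard normal distribution function and $z:=\Phi^{-1}(1-\alpha)$.

**Theorem 7** *Fix $\gamma>0$ and let $\psi_0=\underline\psi-\gamma\sigma$.*

*(a) The single-count rule asserts $\psi>\psi_0$ with probability tending to $\Phi(\gamma-z)$.*

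*(b) Consider any rule whose probability of falsely asserting $\psi>\psi_0$ is at most $\alpha$ for all chances and all MPs. It makes the assertion with probability at most $\Phi(\gamma-z)+o(1)$.*

*(c) If $k/n\to\infty$ and $s\ge1$, then $\Pr\{\underline P(\psi>\psi_0)\ge1-\alpha\}\to0$.*

For dominance at level $\alpha$, part (c) confirms that many features cause excessive caution, even with complete data. Parts (a) and (b) show that the whole excess can be removed, to first order.

As an illustration, take $n=100$, $k=1000$ and chances near $1/2$, so that $\sigma\approx4.5$. The extreme prior with $s=1$ lowers the log-likelihood ratio by about $10$. The single count lowers it by about $0.03$.

## 5. Conclusions

The lower probabilities of NCC2 can be read as confidence levels, at every sample size and with no knowledge of the MP. Both ends of Walley's interval have a role: $s=1$ is necessary and sufficient for the naive structure, and $s=2$ suffices for all decomposable ones. With many features, the single-count rule keeps the guarantee and attains optimal determinacy.

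The results assume that the structure is correct and is not learned from the same data. They do not cover features declared missing at random. We do not know whether $s=1$ suffices for all decomposable structures.

## Appendix A. A Subsampling Procedure

We generate binomial counts by removing units from a large sample. Alongside this process we run a fictitious one, under which the posterior tail probability is a martingale.

Call a variable *regular* if it has a positive log-concave density on $\mathbb R$. Adding an independent multiple of $E$ preserves regularity, since convolution preserves log-concavity (Ibragimov, 1956). If $Z$ is regular with density $h$, the following hold.

- **(F1)** For $\beta\ne0$, the difference $P(Z+\beta E\ge y)-P(Z\ge y)$ equals $\beta$ times the density of $Z+\beta E$ at $y$. This follows by direct integration.
- **(F2)** For $v\ge0$, the ratio $h(y-v)/h(y)$ is non-decreasing in $y$, and $h(y+v)/h(y)$ is non-increasing. The same is true of mixtures over $v$.

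Fix signs $w_1,\dots,w_J$, reals $\tau_j$ and $\eta\in(0,1)$. Write $\langle i\rangle:=\max(i,\eta)$. For regular $Z$, a vector $\nu$ of non-negative integer sizes, and an integer vector $K\le\nu$, define
$$Y(K):=Z+\sum_jw_j\Big(\sum_{i=K_j+1}^{\nu_j}\frac{E_{ji}}{\langle i\rangle}-\tau_j\Big).$$
We allow negative counts in order to avoid boundary cases.

Let $p(K):=P(Y(K)\ge0)$, and let $f(K)$ be the density of $Y(K)$ at zero. With $e_l$ the $l$-th unit vector, put $D_lg(K):=w_l[g(K-e_l)-g(K)]$. By (F1),
$$D_lp(K)=f(K-e_l)/\langle K_l\rangle>0. \tag{4}$$

A *step* lowers one size $\nu_j=m\ge1$ to $m-1$. A hat marks quantities computed with the new sizes. In the *actual* process, $K$ becomes $K-e_j$ with probability $\langle K_j\rangle/m$, and otherwise stays. In the *fictitious* process that probability is
$$\lambda(K):=\frac{\langle K_j\rangle}m\,\frac{f(K)}{\hat f(K-e_j)}. \tag{5}$$

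If $K_j=m$, then $\lambda(K)=1$; terms with a zero coefficient are omitted below. If $K_j<m$, then $\lambda(K)=\Lambda(h)\in(0,1)$, where $h$ is the density of $\hat Y(K)$ and
$$\Lambda(h):=\frac{\int_0^\infty h(-w_jv)e^{-mv}\,dv}{\int_0^\infty h(-w_jv)e^{-\langle K_j\rangle v}\,dv}.$$
This is the mean of a decreasing function of $v$ under a density proportional to $h(-w_jv)e^{-\langle K_j\rangle v}$. Hence
$$h_1/h_0\text{ non-decreasing}\quad\Longrightarrow\quad w_j[\Lambda(h_1)-\Lambda(h_0)]\ge0. \tag{6}$$

By (F1), $g=p$ satisfies
$$g(K)=\lambda(K)\,\hat g(K-e_j)+(1-\lambda(K))\,\hat g(K). \tag{7}$$
So $p$ is a martingale under the fictitious process.

Fix a finite sequence of steps. At any stage and state, define:

- $\varphi(K)$, the fictitious expectation of the final value of $\min(p,\alpha)$;
- $L(K)$, the actual probability that the final state satisfies $P(Y+E/\kappa\ge0)\le\alpha$, where $\kappa=\min\{\langle K_l\rangle:w_l=1\}$ is computed at that state.

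Then $g=\varphi$ also satisfies (7). A subscript on $p$, $\varphi$, $L$ or $\lambda$ indicates the choice of $Z$.

Write $U\lhd V$ if $U\overset d=W-bE$ and $V\overset d=W+D$, where $W$ and $V$ are regular, $b>0$, and $D\ge0$ is independent of $W$ with finite mean.

**Lemma 8** *At every stage and state:*

*(a) $D_l\varphi(K)\ge L(K)\,D_lp(K)$ for all $l$.*

*(b) If all $w_j=-1$ and $U\lhd V$, then $\varphi_V-\varphi_U\ge L_V\,(p_V-p_U)$.*

We will use the following *large-sample limit*. Start with all sizes equal to $Q$ and with $\eta=1/Q$. Let $Q\to\infty$, with $K_j/Q\to\rho_j$ and the final sizes $n_j$ fixed.

The actual process creates a negative count with probability at most $J\eta\sum_{m\le Q}1/m\to0$. Apart from that event, it removes uniformly chosen units from $J$ separate urns. Hence the final counts converge in law to independent $\mathrm{Bin}(n_j,\rho_j)$ variables.

## Appendix B. Proofs

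**Proof [Lemma 1]** Use the true completions, and let $t$ tend to the point mass at $(c'',x)$. If all $K_j'$ are positive, the posterior law of $R(\theta)$ converges to that of $R_s$, which has no atoms.

Otherwise take the least $j$ with $K_j'=0$. Either $j=0$ or $n_j'\ge K'_{\omega(j)}>0$. In both cases the corresponding factor tends to zero in probability, and so does $R(\theta)$.

Thus $\underline P(R>r)\le P(R_s>r)\le1-\pi_s$. Finally, each factor in the denominator of $R_s$ is stochastically non-decreasing in $s$. ■

**Proof [Lemma 2]** Fix one of the two classes. Each of its counts $K_j$ and $n_j$ equals $K_0$ minus a function of $\xi$.

Given the earlier features of all units, table $j$ has independent multinomial rows. Their totals are margins of table $\omega(j)$, where table $0$ is the class size. The joint law of the tables is therefore the product of these multinomial probabilities.

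With $\xi$ fixed, only the row $x_{\mathrm{pa}(j)}$ of table $j$ varies. Including the law of the class sizes, each class thus contributes a factor proportional to
$$\vartheta(c,x)^{K_0}\,\frac{\prod_{j=1}^kn_j!}{\prod_{j=0}^kK_j!}, \tag{8}$$
and the only constraint is that all $K_j\ge0$.

Consider the tree on $\{0,\dots,k\}$ with edges $\{j,\omega(j)\}$. Label vertex $j$ by $K_j$ and edge $\{j,\omega(j)\}$ by $n_j$. Each edge label is at least as large as the labels of both its endpoints.

Root the tree at a vertex with the least label $K_*$. Pair every other vertex with its edge toward the root. A pair with labels $K\le n$ contributes $n!/K!=\prod_{i=K+1}^ni$ to (8). Collect the numbers $i-K_*$, over all pairs, in a multiset $\mathcal B$, which depends only on $\xi$. The fraction in (8) is then $\prod_{b\in\mathcal B}(K_*+b)/K_*!$. This proves (a).

For (b), let $v\ge0$ with $K_*+v>0$, and put $G:=\Gamma_{K_0+v}\prod_jB(K_j+v,n_j-K_j)$. Its moment of order $a>0$ is
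$$\prod_{j=0}^k\frac{\Gamma(K_j+v+a)}{\Gamma(K_j+v)}\ \prod_{j=1}^k\frac{\Gamma(n_j+v)}{\Gamma(n_j+v+a)}.$$
Regrouping by the same pairing and using (2), we get
$$\log G\overset d=\log\Gamma_{K_*+v}-\sum_{b\in\mathcal B}\frac{E_b}{K_*+b+v-1}. \tag{9}$$
Take $v=0$ for $c'$ and $v=s$ for $c''$. If $u=M$, some $K_j'$ vanishes and $R_s=0$. ■

The proof of Lemma 3 needs an auxiliary result.

**Lemma 9** *Let $X=b+\sum_lI_l$, with $b$ a positive integer and $I_l$ independent Bernoulli variables. Let $a:=\mathbb EX$, and let $\tilde X$ have law $P(\tilde X=i)=iP(X=i)/a$. For an integer $v$, put $T:=\mathrm{Cov}(X,1_{X>v})$ and $\tilde T:=\mathrm{Cov}(\tilde X,1_{\tilde X>v})$. Then*
$$vT\le a\tilde T\le(v+1)T.$$

**Proof** Put $p_l:=\mathbb EI_l$, $q_l:=1-p_l$, $\sigma^2:=\sum_lp_lq_l$ and $m_l:=P(I_l=0,X=v)$. By independence, for any $g$,
$$\mathbb E[(X-a)g(X)]=\sum_lp_lq_l\,\mathbb E[g(X-I_l+1)-g(X-I_l)].$$
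The choice $g(i)=1_{i>v}$ gives $T=\sum_lp_lm_l$. Next take $g(i)=i1_{i>v}$, and use $P(X-I_l>v)=P(X>v)-p_lP(X-I_l=v)$. This gives
$$\mathbb E[X(X-a)1_{X>v}]=\sigma^2P(X>v)-\sum_lp_l^2m_l+(v+1)T.$$
Since $\mathbb E\tilde X=a+\sigma^2/a$ and $\mathbb E[X1_{X>v}]=T+aP(X>v)$, we obtain
$$a\tilde T=(v+1)T-\sum_lp_l^2m_l-\frac{\sigma^2}aT.$$
The upper bound follows, and also $a\tilde T-vT=\sum_lp_lq_lm_l-\sigma^2T/a$.

For $l\ne l'$ we have $m_l-m_{l'}=(q_l-q_{l'})P(X-I_l-I_{l'}=v-1)$. Therefore
$$0\le\sum_{l<l'}p_lp_{l'}(q_l-q_{l'})(m_l-m_{l'})=\Big(\sum_lp_l\Big)\sum_lp_lq_lm_l-\sigma^2T.$$
As $\sum_lp_l\le a$, the lower bound follows. ■

**Proof [Lemma 3]** Every law (3) is that of a sum of independent Bernoulli variables, because its generating polynomial has only real negative zeros. Indeed, this holds for $(1+\zeta)^M$. Multiplying the $u$-th coefficient of $g$ by $u+b$ produces $\zeta^{1-b}(\zeta^bg)'$, which keeps the property by Rolle's theorem. Reversing the coefficients handles the factors $M-u+b$, and rescaling $\zeta$ handles $e^{-yu}$.

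We use induction on $|\mathcal B'|+|\mathcal B''|$, for all $y$ at once. With no factors, the claim is the usual equality between binomial and beta tails.

Let $U$ have the current law, and write $q=q_u$. Let $\tilde q$ be the same function after one more factor is inserted. Both $\tilde q$ and its derivative in $y$ are bounded.

*A factor $u+b$.* Apply Lemma 9 with $X=U+b$ and $v=u+b$. We have $q-\tilde q=T/a$ and $\tilde q'=\tilde T$. Hence $\tilde q+\tilde q'/(v+1)\le q$. Integration by parts gives
$$\tilde q(y)=\mathbb E\Big[\Big(\tilde q+\frac{\tilde q'}{v+1}\Big)\Big(y-\frac E{v+1}\Big)\Big]\le\mathbb E\,q\Big(y-\frac E{v+1}\Big).$$

*A factor $M-u+b$.* Take $X=M-U+b$ and $v=M-u+b-1\ge1$, so that $\{U\le u\}=\{X>v\}$. Now $\tilde q-q=T/a$ and $\tilde q'=\tilde T$. Hence $\tilde q-\tilde q'/v\le q$, and
$$\tilde q(y)=\mathbb E\Big[\Big(\tilde q-\frac{\tilde q'}v\Big)\Big(y+\frac Ev\Big)\Big]\le\mathbb E\,q\Big(y+\frac Ev\Big).$$

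In each case the induction hypothesis completes the step. ■

**Proof [Theorem 4]** The variable $\Gamma_{u+2}$ is stochastically larger than $\Gamma_{u+1}$. So Lemmas 1, 2(b) and 3 give
$$\pi_s\ge\pi_2\ge q_u(\log R(\vartheta)).$$
This is also true for $u=M$, where $\pi_2=1$.

By Lemma 2(a), the right side is the conditional distribution function of $u$, evaluated at $u$. Given $\xi$, it is therefore at most $\alpha$ with probability at most $\alpha$. Lemma 1 gives (1). ■

**Proof [Lemma 8]** We argue backwards over the steps.

(a) At the final stage, $D_l\varphi\ge0$. If $L(K)=1$, the choice of $\kappa$ ensures that both $p(K)$ and $p(K-e_l)$ are at most $\alpha$. In that case $D_l\varphi=D_lp$.

Consider a step on coordinate $j$. Put $\lambda_0:=\lambda(K)$ and $\lambda_1:=\lambda(K-e_l)$. For $g\in\{p,\varphi\}$ and $l\ne j$, (7) gives
$$D_lg(K)=\lambda_1D_l\hat g(K-e_j)+(1-\lambda_1)D_l\hat g(K)+w_lw_j(\lambda_1-\lambda_0)D_j\hat g(K).$$
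For $l=j$ it gives
$$D_jg(K)=\lambda_1D_j\hat g(K-e_j)+(1-\lambda_0)D_j\hat g(K).$$
All coefficients are non-negative. For $w_lw_j(\lambda_1-\lambda_0)$ this follows from (F2) and (6), because $\hat Y(K-e_l)\overset d=\hat Y(K)+w_lE/\langle K_l\rangle$.

In both cases, (4) and (5) show that
$$\lambda_1D_l\hat p(K-e_j)=\frac{\langle K_j\rangle}mD_lp(K).$$
So for $g=p$ the remaining terms add up to $(1-\langle K_j\rangle/m)D_lp(K)$. Applying the induction hypothesis to each term for $g=\varphi$, we get
$$D_l\varphi(K)\ge\Big[\frac{\langle K_j\rangle}m\hat L(K-e_j)+\Big(1-\frac{\langle K_j\rangle}m\Big)\hat L(K)\Big]D_lp(K)=L(K)D_lp(K).$$

(b) Write $\delta g:=g_V-g_U$. At the final stage the claim holds because $p_U\le p_V$ and $L_V=1_{p_V\le\alpha}$. A step with $K_j=m$ is deterministic, so suppose $K_j<m$. By (7),
$$\delta g(K)=\lambda_U\,\delta\hat g(K-e_j)+(1-\lambda_U)\,\delta\hat g(K)+(\lambda_U-\lambda_V)D_j\hat g_V(K). \tag{10}$$

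Let $h_U,h_W,h_V$ be the densities of $\hat Y(K)$ for $Z=U,W,V$. The difference between the upper tails of $h_V$ and $h_U$ is
$$\Delta(y)=b\,h_U(y)+\int_0^\infty P(D>v)\,h_W(y-v)\,dv.$$
By (F2), both $h_V/h_U$ and $\Delta/h_U$ are non-decreasing. Since $w_j=-1$, (6) gives $\lambda_U\ge\lambda_V$ and $\lambda_U\ge\Lambda(\Delta)$.

We also have $\delta p(K)=\mathbb E\Delta(E/m)$ and $\delta\hat p(K-e_j)=\mathbb E\Delta(E/\langle K_j\rangle)$. Therefore
$$A:=\lambda_U\,\delta\hat p(K-e_j)\ge\Lambda(\Delta)\,\delta\hat p(K-e_j)=\frac{\langle K_j\rangle}m\,\delta p(K).$$
Apply the induction hypothesis and part (a) to the terms of (10). This gives
$$\delta\varphi(K)\ge A\,\hat L_V(K-e_j)+(\delta p(K)-A)\,\hat L_V(K).$$

Finally, $\hat L_V(K-e_j)\ge\hat L_V(K)$. Indeed, the final indicator is non-increasing in the counts. Counts move by at most one, so two actual processes can be coupled to stay ordered. The last bound is thus at least $L_V(K)\,\delta p(K)$. ■

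**Proof [Theorem 5]** *Necessity.* Let $s<1$, $k=N=1$ and $\vartheta(c',x)=\vartheta(c'',x)=1/2-\varepsilon$. For $k=1$ each prior is a Dirichlet density on the joint chances. So if the unit $(c',x)$ is observed,
$$\underline P(R>1)\ge P(\Gamma_1>\Gamma_s)=2^{-s}.$$
This happens with probability $1/2-\varepsilon$, which exceeds $\alpha=1-2^{-s}$ for small $\varepsilon$. Yet $R(\vartheta)=1$.

*Sufficiency.* By Lemma 1 we only need $\Pr(\pi_1\le\alpha)\le\alpha$.

*Step 1: the factors of $c'$.* Condition on $K_0'+K_0''$ and on the cells of the tables of $c'$ that disagree with $x$. Write $n:=K_0''$ and $M:=n+\min_jK_j'$.

Repeat the proof of Lemma 2 with the tables of $c''$ left out. It shows that $n$ has law (3), with $\mathcal B''$ empty and $y=\log(\vartheta(c',x)/\vartheta_{c''})$. Let $q_n$ be its distribution function. For $0\le i<M$, define
$$Z_i:=y+\log\frac{\Gamma_{i+1}}{\Gamma_{M-i}}+\sum_{b\in\mathcal B'}\frac{E_b}{M-i+b-1},\qquad p_i:=P(Z_i\ge0).$$
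Lemma 3 gives $q_i\le p_i$.

Each $Z_i$ is regular, and $Z_{i-1}\lhd Z_i$ for $i\ge1$. To see this, let $W$ be $Z_{i-1}$ with the numerator $\Gamma_i$ replaced by $\Gamma_{i+1}$. By (2), $Z_{i-1}\overset d=W-E/i$. Passing from $W$ to $Z_i$ adds $E/(M-i)$ and replaces terms $E/(a+1)$ by $E/a$. Each replacement adds an independent variable that is zero with probability $a/(a+1)$ and is distributed as $E/a$ otherwise. In particular, the $p_i$ are strictly increasing.

*Step 2: the factors of $c''$.* Put $\rho_j:=\vartheta_{a_j\mid c''}$ and $\tau_j:=-\log\rho_j$. For independent $K_j\sim\mathrm{Bin}(n,\rho_j)$, let $\ell_n(i)$ be the probability that
$$P\Big(Z_i+\sum_j\Big(\tau_j-\sum_{a=K_j+1}^n\frac{E_{ja}}a\Big)\ge0\Big)\le\alpha.$$
It is non-increasing in $i$.

Given $n$, the counts $K_j''$ have exactly this binomial law. Also $\pi_1=1$ when $n=M$. By (2) and (9), the conditional probability of $\pi_1\le\alpha$ is therefore
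$$\sum_{n=0}^{M-1}(q_n-q_{n-1})\,\ell_n(n),\qquad q_{-1}:=0. \tag{11}$$

Run the procedure of Appendix A with all $w_j=-1$, initial sizes $Q$ and initial counts $\lfloor\rho_jQ\rfloor$. Lower the sizes in rounds, one coordinate after another. Let $\varphi_n(i)$ be the initial value of $\varphi_{Z_i}$ when the procedure stops with all sizes equal to $n$.

Stopping at $n-1$ continues the same martingale for one more round. Since $\min(\cdot,\alpha)$ is concave,
$$0\le\varphi_{n-1}(i)\le\varphi_n(i)\le\alpha. \tag{12}$$

Take the large-sample limit along a subsequence on which all the $\varphi_n(i)$ converge, and keep the same notation. The initial value of $p_{Z_i}$ tends to $p_i$, because each sum of exponentials tends to $\tau_j$ in probability. The initial value of $L_{Z_i}$ tends to $\ell_n(i)$. Lemma 8(b) gives
$$\varphi_n(i)-\varphi_n(i-1)\ge\ell_n(i)\,(p_i-p_{i-1}). \tag{13}$$
This also holds for $i=0$, with $\varphi_n(-1)=p_{-1}=0$. For that case, apply the lemma to $Z_0-bE\lhd Z_0$, use $\varphi\ge0$, and let $b\to\infty$ before $Q\to\infty$.

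*Step 3: combining the two.* Let $G_n$ be the piecewise linear function through the points $(p_i,\varphi_n(i))$, for $-1\le i<M$. By (13), its slope on $[0,p_n]$ is at least $\ell_n(n)$.

Since $q_n\le p_n$, the sum (11) is at most $\sum_n[G_n(q_n)-G_n(q_{n-1})]$. By (12), $G_n\ge G_{n-1}$. So this last sum is at most $G_{M-1}(q_{M-1})\le\alpha$. If $M=0$, the sum (11) is empty. ■

**Proof [Theorem 6]** Use the procedure of Appendix A with $\tau_j=-\log\rho_j$, initial sizes $Q$ and final sizes $n_j$. Let $Z$ be a centered normal variable with standard deviation $1/Q$.

Fix the initial counts $K_j=\lfloor\rho_jQ\rfloor$ for $j\ge2$. Let $K_1$ range over the integers within $Q^{2/3}$ of $\rho_1Q$. Sum Lemma 8(a) over this range, with $l=1$. The left side telescopes and $0\le\varphi\le\alpha$, so
$$\alpha\ge\Big(\min_{K_1}L(K)\Big)\sum_{K_1}D_1p(K).$$
The last sum telescopes too. At the two ends of the range, $Y$ has means of opposite signs and of order $Q^{-1/3}$, and variance $O(1/Q)$. Hence the sum tends to one.

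Take a final state with non-negative counts and $P(\Psi\le\psi)<\alpha$. There $\kappa\ge1$, and $Y+E/\kappa\overset d=Z+\psi-\Psi$. Since $Z\to0$ in probability, such a state is counted by $L$ for all large $Q$.

The large-sample limit now yields $\Pr\{P(\Psi\le\psi)<\alpha\}\le\alpha$. Applying this to levels decreasing to $\alpha$ proves the theorem. ■

**Proof [Theorem 7]** The rule uses $2k$ independent counts $K\sim\mathrm{Bin}(n,\rho)$ with signs $w$. Sums without limits run over these counts. All of them are at least $\delta n/2$, except with probability at most $2ke^{-\delta n/8}\to0$.

(a) The posterior mean of $\log B(K+1,n-K)$ is $m(K):=-\sum_{i=K+1}^n1/i$. Its sampling expectation is
$$\mathbb E\,m(K)=-\int_0^1\frac{(1-\rho v)^n-(1-v)^n}v\,dv=-\sum_{i=1}^n\frac{(1-\rho)^i}i=\log\rho+O(e^{-\delta n}).$$
The total bias is thus $O(ke^{-\delta n})=o(\sigma)$.

Taylor's formula and binomial moment and tail bounds show that $m(K)-\log\rho-(K-n\rho)/(n\rho)$ has second moment $O(n^{-2})$. These remainders are independent, so their signed sum has variance $O(k/n^2)=o(\sigma^2)$. Hence
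$$\sum w\,m(K)=\underline\psi+\sigma S+o_{\Pr}(\sigma),\qquad S:=\sum\frac{w(K-n\rho)}{\sigma n\rho}.$$
By Lyapunov's theorem, $S$ is asymptotically standard normal.

Given the data, $\Psi$ is a signed sum of exponentials. With probability tending to one, their scales are all $O(1/n)=o(\sigma)$. Its variance is
$$\kappa^{-2}+\sum\ \sum_{i=K+1}^ni^{-2}=\sigma^2(1+o_{\Pr}(1)).$$
By Lyapunov's theorem again, its $\alpha$-quantile is $\underline\psi+\sigma(S-z)+o_{\Pr}(\sigma)$. This reaches $\psi_0$ with probability tending to $\Phi(\gamma-z)$.

(b) Fix $\gamma'>\gamma$, and define $\rho^0$ by $\operatorname{logit}\rho^0=\operatorname{logit}\rho-w\gamma'/(\sigma n\rho)$. Each perturbation is $O((kn)^{-1/2})$. So for large $n$,
$$\sum w\log\rho^0=\underline\psi-\gamma'\sigma+O(1/n)\le\psi_0.$$

Change the law of each observed entry by giving the counted event probability $\rho^0$. Keep the conditional laws on that event and on its complement. The new law arises from a model in which $a_j$ has latent chance $\rho^0$: let the MP hide only values other than $a_j$ in class $c'$, and only $a_j$ in class $c''$. In that model the assertion is false.

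The likelihood ratio of the actual model to the new one is an increasing function of $S$. Under the new model, $S$ is asymptotically normal with mean $-\gamma'$ and variance one. The Neyman–Pearson lemma bounds the probability of assertion by $\Phi(\gamma'-z)+o(1)$. Let $\gamma'\downarrow\gamma$.

(c) As in Lemma 1, it suffices to consider the extreme prior with $s=1$. We also choose the completion used by the single-count rule. The factors of $c'$ become $B(K,n-K)$, which lowers the posterior mean by $\sum_{w=1}(1/K-1/n)$.

With probability tending to one, this shift is at least a positive constant times $k/n$, while the posterior variance stays $O(\sigma^2)$. Since $k/n\gg\sigma$, Chebyshev's inequality shows that the posterior probability of $\psi>\psi_0$ tends to zero in probability. ■
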